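# Conditionally Optimal Time–Quality Trade-offs for Choice Queries with Logistic Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

With $n$ items, exhaustive search finds the size-$k$ choice query of greatest expected value of information (EVOI) in time of order $n^{k+1}$. Viappiani and Boutilier showed that optimizing a recommendation set saves a factor of $n$. Under logistic responses at unit temperature it loses at most $\Delta_k=W((k-1)/e)$, where $W$ is the Lambert function. We ask whether any other method does better, for explicit catalogs and finitely supported beliefs.

Under the Strong Exponential Time Hypothesis (SETH), none does. For every fixed $k\ge2$, a smaller loss requires time $n^{k+1-o(1)}$. For pairwise comparisons we determine the whole trade-off between time and guaranteed EVOI, apart from boundary cases. Finding a comparison of positive value takes cubic time if the optimum is only promised to reach a level below $0.278\ldots$, quadratic time for levels between that and $0.455\ldots$, and linear time above.

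When $k$ is part of the input, it is NP-hard to distinguish optimal EVOI zero from optimal EVOI at least $\Delta_k-\varepsilon$. If $k\ge9$ and queries may repeat an item, the task takes linear time above $\Delta_k+0.4/\Delta_k$.

## 1 Introduction

A Bayesian recommender must decide which question to ask its user, and whether any question is worth asking. Myopic EVOI is the standard criterion for both decisions [3]. For *choice queries*, in which the user picks one of $k$ items, it is expensive to optimize: there are about $n^k$ queries, and evaluating one requires a search over all $n$ items.

Viappiani and Boutilier [14, 15] removed the inner search. With noiseless responses or constant noise, an optimal recommendation set is an optimal query. With logistic responses it is within $\Delta_k$ of optimal. Cohn, Singh and Durfee [4] studied the sufficiency of such queries among general $k$-response queries. The connection reappears in preferential Bayesian optimization [9, 1], where the guarantee in [1] has the same constant $\Delta_k$. Other methods work with the noisy objective directly, using restricted candidate pairs [6], continuous relaxation [13], or closed forms for Gaussian models [17]. To our knowledge, none improves the worst-case guarantee of [14] in less time than exhaustive search.

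Known lower bounds do not explain this. The noiseless problem contains maximum coverage and inherits its hardness [5], but this does not separate $n^k$ from $n^{k+1}$ or identify a cost of noise. Other hardness results for value of information concern sets of observations in graphical models [8] or refinements of extensive-form problems [2].

In this paper we show that $\Delta_k$ is a computational threshold. Under SETH, for every fixed $k$, no algorithm saves a polynomial factor over exhaustive search while losing less than $\Delta_k$. For pairwise comparisons we obtain a full classification. Let $\Delta=\Delta_2\approx0.2785$, and define

$$
h(v)=\begin{cases}\dfrac12\left(\dfrac{v}{1+e^{-v}}-\Delta\right), & 0<v\le1+\Delta,\\[2mm] \dfrac v2-\Delta, & v\ge1+\Delta.\end{cases}\tag{1}
$$

If some comparison has EVOI at least $v$, the following values can be guaranteed.

| Dependence of time on $n$ | Guaranteed EVOI | Positive when |
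|---|---|---|
| $n$ | $h(v)$ | $v>0.4551\ldots$ |
| $n^2$ | $v-\Delta$ | $v>0.2784\ldots$ |
| $n^3$ | $v$ | $v>0$ |

Under SETH, for any $\delta>0$, time $n^{2-\delta}$ cannot improve on the first row and time $n^{3-\delta}$ cannot improve on the second (Theorem 4). Even the decision to stop asking questions therefore takes cubic time. With noiseless responses that decision takes linear time, since one need only check whether some item beats the current recommendation for some possible user.

All our lower bounds come from one construction. It takes an example on which a simple search performs badly and turns it into a lower bound for every algorithm. This pattern is familiar from Raghavendra's conversion of integrality gaps into hardness [12], although our construction is unrelated to his. Finally, we treat large $k$, where we obtain a sharp threshold for NP-hardness and an asymptotically optimal greedy guarantee.

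## 2 Background: Choice Queries and Their Value

An *instance* has $n$ items and a belief supported on $l$ particles $w$. The particle probabilities and the table of utilities $u(x;w)$ are rational and given explicitly. Any table can be realized by linear utilities, by taking its rows as feature vectors and the particles as unit vectors.

A *query* is a tuple $S=(x_1,\dots,x_r)$ with $1\le r\le k$. As in [1], items may repeat. The user selects position $i$ with probability

$$
p_i=\frac{e^{u(x_i;w)}}{\sum_{j}e^{u(x_j;w)}}.
$$

We use unit temperature. If the exponents are multiplied by $\gamma$, all our thresholds are divided by $\gamma$.

Let $x^*$ maximize prior expected utility. Subtracting $u(x^*;w)$ from every utility changes neither the responses nor EVOI, so we assume $u(x^*;w)=0$ for all $w$. Writing $R_i(y)=\mathbb E[p_i\,u(y)]$, the value of information and the expected utility of selection are

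$$
EVOI(S)=\sum_i\max_yR_i(y),\qquad EUS(S)=\sum_iR_i(x_i).
$$

Let $EVOI^*$ be the maximum of $EVOI(S)$. The recommendations $y_1,\dots,y_k$ made after the responses to an optimal query, repeated if necessary, satisfy

$$
\mathbb E\big[\max_i u(y_i)\big]\ge EVOI^*.\tag{2}
$$

**Definition 1** *The* direct score *of $S$ is $V(S)=\sum_iR_i(x_i)^+$, where $a^+=\max(a,0)$.* Direct search *computes its maximum $V^*$ over all queries.* Anchored search *computes its maximum $V^0$ over queries containing $x^*$.*

The direct score is the value obtained if each response is followed by either the selected item or $x^*$. Hence $EUS(S)\le V(S)\le EVOI(S)$. For fixed $k$, exhaustive, direct and anchored search take $O(n^{k+1}l)$, $O(n^kl)$ and $O(n^{k-1}l)$ operations, respectively. We count exponentiation as one operation.

We need a slight extension of the loss bound in [14].

**Lemma 1** *Suppose $b\ge1$ positions of a query have utility $a$, and there are $r$ further positions. Then $\sum_ip_iu_i\ge a-W(r/(eb))$.*

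**Proof**: Shift so that $a=0$, and let $\lambda=W(r/(eb))$. The minimum of $(u+\lambda)e^u$ over $u$ is $-e^{-1-\lambda}$. Thus $\sum_i(u_i+\lambda)e^{u_i}\ge b\lambda-re^{-1-\lambda}=0$. ∎

Taking $b=1$ gives $\sum_ip_iu_i\ge\max_iu_i-\Delta_k$. Together with (2), this yields the guarantee of [14]:

$$
V^*\ge EVOI^*-\Delta_k.\tag{3}
$$

**Definition 2** *For fixed $k$ and constants $v>c\ge0$, the problem $\mathrm{Gap}_k(v,c)$ is to distinguish $EVOI^*\ge v$ from $EVOI^*\le c$.*

- *It has* exponent at most $a$ *if it can be solved with $O(n^al)$ operations.*
- *It has* exponent at least $a$ *if, for every $\delta>0$, there is a constant $K$ for which it cannot be solved in time $O(n^{a-\delta})$, even when $l\le K\log n$ and $|u|\le K\log n$.*

Our algorithms also return a query with EVOI above $c$ when $EVOI^*\ge v$. Our lower bounds also apply to finding such a query.

We use the following standard consequence of SETH [7, 16, 11]. It is the $r$-orthogonal-vectors bound, stated for complementary sets.

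**Covering bound** *Assume SETH. For every $r\ge2$ and $\delta>0$ there is a constant $K$ such that no $O(N^{r-\delta})$-time algorithm decides whether at most $r$ of $N$ given sets cover a universe of size at most $K\log N$.*

## 3 The Connection between Bad Examples and Lower Bounds

We first describe the examples that our construction takes as input.

**Definition 3** *A* core *is a finite probability space $\Omega$ with functions $g_1,\dots,g_m:\Omega\to\mathbb Q$, where $m\ge k$ and the probabilities are rational. Put $g_0=0$, and call $0,\dots,m$* types*. For a tuple $t$ of at most $k$ types, let $p_i(t)$ be the logistic probabilities for utilities $g_{t_1},g_{t_2},\dots$, and put*

$$
V(t)=\sum_i\big(\mathbb E_\Omega[p_i(t)\,g_{t_i}]\big)^+.
$$

*The core's values $V^*$ and $V^0$ are the maxima of $V(t)$ over all tuples and over tuples containing $0$. Its* ideal value *$\Phi$ is the maximum of $\mathbb E_\Omega[\max_i g_{t_i}]$ over $k$ distinct nonzero types.*

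We build an instance with two kinds of items. *Options* carry the utilities of the core, but each is disastrous for a few rare users. *Probes* are never worth recommending, but comparisons among them are almost noiseless. An option can be recommended only after a response that nearly rules out its disasters. We make this a covering condition on the $k$ queried items and the one recommended item.

Fix a core, a rational $\varepsilon\in(0,1)$, and a family $\mathcal A$ of $N\ge2$ proper subsets of a universe $U$. The items are $x^*$, of type $0$, and an option $y_{j,A}$ and a probe $q_{j,A}$ for every *label* $(j,A)\in[m]\times\mathcal A$. We call $j$ the type of these two items and $A$ their set.

A *lock* consists of:

- a finite set $C$ of *check states*;
- a designation of each check state as *safe* or *unsafe* for each option, such that every option has a state of each kind;
- a *depth* in $\{0,1,2\}$ for each probe at each check state.

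Let $G\ge1$ be an integer bound on all $|g_j|$, and put

$$
\mu=\frac{\varepsilon}{2(G+1)},\quad M=\left\lceil\frac{3kG|C|}{\mu}\right\rceil,\quad H=\left\lceil\frac{4kM}{\varepsilon}\right\rceil,\quad B=M+G+2H.
$$

The particles are the states of $\Omega$, with their probabilities scaled by $1-\mu$, and the check states, each with probability $\mu/|C|$. Let $\rho_j(\omega)\in[m]$ be the rank of $g_j(\omega)$ in decreasing order, with ties broken by index. The utilities are as follows.

| Item | At $\omega\in\Omega$ | At a check state |
|---|---|---|
| $x^*$ | $0$ | $0$ |
| option of type $j$ | $g_j(\omega)$ | $-1$ if safe, $-M$ if unsafe |
| probe of type $j$ | $-2B-H\rho_j(\omega)$ | $-B-H\cdot\text{depth}$ |

Probes have negative utility everywhere. Each option has expected utility at most $G-\mu M/|C|<0$. Thus $x^*$ is optimal under the prior, and only options can contribute positively to EVOI.

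**Lemma 2** *Let $q_1,\dots,q_k$ be probes whose distinct types attain $\Phi$, and let $y_1,\dots,y_k$ be options of the same respective types. Suppose that every check state at which $q_i$ has least depth among these probes is safe for $y_i$. Then $EVOI(q_1,\dots,q_k)\ge\Phi-\varepsilon$.*

**Proof**: Recommend $y_i$ after response $i$. At each particle, a probe that is not best is at least $H$ below the best. So a best probe is selected with probability at least $1-ke^{-H}$.

When this happens, the recommendation has the largest core utility among the $k$ types on $\Omega$, and utility $-1$ on $C$. Otherwise we lose at most $M+G\le2M$ relative to this. The value is therefore at least

$$
(1-\mu)\Phi-\mu-2kMe^{-H}\ge\Phi-\mu(G+1)-\varepsilon/2=\Phi-\varepsilon.\qquad∎
$$

**Lemma 3** *Let $S$ be any query, $i$ a position and $y$ an option.*

*(a) If $x_i$ is within $1$ of the best utility in $S$ at some check state unsafe for $y$, then $R_i(y)\le0$.*

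*(b) If $x_i$ is a probe and $S$ contains a non-probe, then $R_i(y)\le0$.*

*(c) Suppose $x_i$ is an option of the same type $j$ as $y$. Let $t$ list the types of the non-probes in $S$, keeping their indices. Then $R_i(y)\le(\mathbb E_\Omega[p_i(t)g_j])^+$.*

**Proof**: All utilities at check states are nonpositive. We may therefore discard any check states when bounding $R_i(y)$ from above.

(a) At the given state, $p_i\ge1/(ek)$. Hence $R_i(y)\le G-\mu M/(ek|C|)\le0$.

(b) On $\Omega$ we have $p_i\le e^{G-2B}$. At a state unsafe for $y$ we have $p_i\ge e^{-B-2H}/k$. Since $B\ge G+2H$,

$$
R_i(y)\le Ge^{G-2B}-3Ge^{-B-2H}\le0.
$$

(c) On $\Omega$ we have $p_i=(1-\theta)p_i(t)$, where $\theta\le ke^{G-2B}$ is the probability of selecting a probe. So $\Omega$ contributes at most

$$
(1-\mu)\,\mathbb E_\Omega[p_i(t)g_j]+kGe^{G-2B}.
$$

At a state safe for $x_i$ we have $p_i\ge1/(ek)$ and $u(y)\le-1$. That state contributes at most $-\mu/(ek|C|)$. This cancels the error term, because

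$$
ek^2G|C|/\mu\le kM\le M^2\le e^{2B-G}.\qquad∎
$$

We now choose two locks.

**Theorem 1** *From a core, $\varepsilon$ and $(U,\mathcal A)$ as above, one can construct instances $J_1$ and $J_2$, each with $2mN+1$ items, with the following properties. Here $\Phi$, $V^*$ and $V^0$ refer to the core.*

1. *If at most $k+1$ sets cover $U$, then $EVOI^*(J_1)\ge\Phi-\varepsilon$. Conversely, any query in $J_1$ with EVOI above $V^*$ consists of probes whose sets, together with one more set, cover $U$.*
2. *If at most $k$ sets cover $U$, then $EVOI^*(J_2)\ge\Phi-\varepsilon$. Conversely, the sets of any query in $J_2$ with EVOI above $V^0$ cover $U$.*

*The construction takes time $N$ times a polynomial in $|U|$, $\log N$, $1/\varepsilon$ and the size of the core. For fixed core and $\varepsilon$, the number of particles and the magnitudes of the utilities are $O(|U|+\log N)$.*

**Proof**: Let $t_1,\dots,t_k$ be distinct nonzero types attaining $\Phi$.

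*First lock.* Take $C=[m]\times U$. State $(j,d)$ is unsafe for $y_{j',A}$ exactly when $j'=j$ and $d\notin A$. The depth of $q_{j',A}$ at $(j,d)$ is

$$
\begin{cases}1,&d\notin A,\\ 2,&d\in A\text{ and }j'=j,\\ 0,&d\in A\text{ and }j'\ne j.\end{cases}
$$

Each option has an unsafe state because $A\ne U$, and a safe state because $m\ge2$.

Suppose $A_1,\dots,A_k,A'$ cover $U$, with repetitions allowed. Put $q_i=q_{t_i,A_i}$ and $y_i=y_{t_i,A'}$. A state unsafe for $y_i$ has the form $(t_i,d)$ with $d\notin A'$. There are two cases.

- If $d\in A_i$, then $q_i$ has depth $2$ and every other probe has depth at most $1$.
- Otherwise $q_i$ has depth $1$. Some other $A_{i'}$ contains $d$, so $q_{i'}$ has depth $0$.

In neither case does $q_i$ have least depth, so Lemma 2 applies.

For the converse, consider a query $S$ and any option $y=y_{j,A'}$.

Suppose first that $S$ contains a non-probe. By Lemma 3(b), probe positions have $R_i(y)\le0$. If $x_i$ is a non-probe of type other than $j$, choose $d\notin A'$. At state $(j,d)$, which is unsafe for $y$, item $x_i$ has utility at least $-1$. So $R_i(y)\le0$ by Lemma 3(a). The remaining positions are covered by Lemma 3(c). Maximizing over $y$ at each position and summing gives $EVOI(S)\le V(t)\le V^*$.

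Now suppose that $S$ consists of probes, and that no single set completes their sets to a cover. Choose $d$ outside $A'$ and outside all their sets. At $(j,d)$ all the probes tie, and this state is unsafe for $y$. Lemma 3(a) applies to every position, so $EVOI(S)=0$.

*Second lock.* Give the sets in $\mathcal A$ distinct binary codes of length $\lceil\log_2N\rceil$. There are two kinds of check state.

- Each $d\in U$ is a check state. It is unsafe for $y_{j,A}$ exactly when $d\notin A$.
- Each triple $(j,s,\beta)$ of a nonzero type, a code position and a bit is a check state. It is unsafe for $y_{j',A}$ exactly when $j'=j$ and bit $s$ of the code of $A$ is $\beta$.

A probe has depth $0$ where the option with its label is safe, and depth $1$ elsewhere. For any two distinct labels, some triple is safe for the first and unsafe for the second. In particular, every option has states of both kinds.

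Suppose $A_1,\dots,A_k$ cover $U$. Put $q_i=q_{t_i,A_i}$ and $y_i=y_{t_i,A_i}$. Every check state is safe for some $y_i$. For states in $U$ this follows from the cover, and for triples it follows because the types are distinct. The least depth is therefore always $0$, and Lemma 2 applies.

For the converse, fix a query $S$ and an option $y$. By Lemma 3(b), we need consider probe positions only when all of $S$ consists of probes.

If $x_i=x^*$, or if its label differs from that of $y$, then at some state unsafe for $y$ it has utility at least $-1$ or is a probe of depth $0$. Lemma 3(a) gives $R_i(y)\le0$. So only positions with the same label as $y$ can contribute.

If $x^*\in S$, these positions are options, and Lemma 3(c) gives $EVOI(S)\le V(t)\le V^0$.

If $x^*\notin S$ and the sets of $S$ miss some $d\in U$, then state $d$ is unsafe for every such $y$. At $d$, all options in $S$ have utility $-M$ and all probes have utility $-B-H<-M$. Every position under consideration is therefore best at $d$, and Lemma 3(a) gives $EVOI(S)=0$.

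The size and time bounds follow from the definitions of $C$, $M$, $H$ and $B$. ∎

**Theorem 2** *Assume SETH, and fix $k\ge2$ and $v>c\ge0$.*

1. *If some core has $\Phi>v$ and $V^*\le c$, then $\mathrm{Gap}_k(v,c)$ has exponent at least $k+1$.*
2. *If some core has $\Phi>v$ and $V^0\le c$, then it has exponent at least $k$.*

**Proof**: Choose $\varepsilon<\Phi-v$. Apply Theorem 1 to the instances in the covering bound, with $r=k+1$ or $r=k$ respectively. Instances with $U\in\mathcal A$ are trivial and can be set aside. We have $n=\Theta(N)$, and the reduction takes $N\,\mathrm{polylog}\,N$ time. A cover gives $EVOI^*\ge v$, and the absence of a cover gives $EVOI^*\le c$.

Moreover, a query with EVOI above $c$ yields a cover after one scan of $\mathcal A$. So the bounds also apply to finding such a query. ∎

Every instance defines a core: use $k$ copies of each item's utility function as the nonzero types. This core has the same $V^*$ and $V^0$ as the instance, and $\Phi\ge EVOI^*$ by (2).

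Consequently, if direct search scores at most $c$ on even one instance with $EVOI^*>v$, no algorithm polynomially faster than exhaustive search solves $\mathrm{Gap}_k(v,c)$. If anchored search fails in this way, no algorithm polynomially faster than direct search solves it. It remains to find the worst examples for these two searches.

## 4 Trade-offs for Queries of Fixed Size

We begin with a core whose utility gap, at $L=\Delta_k$, is the one that makes Lemma 1 tight.

**Lemma 4** *Let $k\ge2$.*

*(a) There is $\Delta_k^+>\Delta_k$ such that, for every $v<\Delta_k^+$, some core has $\Phi>v$ and $V^0=0$.*

*(b) Let $L\in(0,\Delta_k]$, $D\ge0$ and $\nu\in(0,1)$ be rational. Let $\kappa$ be the largest fraction of $U$ covered by at most $k$ sets of a family $\mathcal A$. There is an explicit core with $k|\mathcal A|$ nonzero types and $k+|U|$ states for which*

$$
\Phi\ge(1-\nu)L+\kappa D,\qquad V^*\le\kappa D.
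$$

**Proof**: Start with $\Omega=[k]$, uniformly weighted. Put $g_j(\omega)=L$ if $\omega=j$, and $g_j(\omega)=-1$ otherwise. Then $\Phi=L$.

Fix a tuple $t$, and let $n_\omega$ count its entries of type $\omega$. The logistic denominator at state $\omega$ is $Z_\omega=\alpha+\beta n_\omega$, where $\alpha>0$ does not depend on $\omega$ and $\beta=e^L-e^{-1}>0$. For a position $i$ of type $j\ne0$,

$$
k\,\mathbb E[p_i(t)g_j]=\frac{Le^L}{Z_j}-\frac1e\sum_{\omega\ne j}\frac1{Z_\omega}.
$$

We have $n_j\ge1$, while the average of $n_\omega$ over the $k-1$ states $\omega\ne j$ is at most $1$. By Jensen's inequality, the sum is at least $(k-1)/Z_j$. Hence

$$
k\,\mathbb E[p_i(t)g_j]\le\frac{Le^L-(k-1)/e}{Z_j}\le0\qquad\text{for }L\le\Delta_k.\tag{4}
$$

(a) If $t$ contains $0$, the average is below $1$, so the first inequality in (4) is strict. There are finitely many tuples. By continuity, $V^0=0$ for all $L$ in some interval $[\Delta_k,\Delta_k^+)$. Choose a rational $L>v$ in this interval.

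(b) Use types $(j,A)\in[k]\times\mathcal A$. Give the states $[k]$ total probability $1-\nu$, and let type $(j,A)$ behave there as type $j$ did above. Add the states $d\in U$, uniformly weighted with total probability $\nu$, and put

$$
g_{j,A}(d)=(D/\nu)\,\mathbf 1[d\in A].
$$

If $A_1,\dots,A_k$ attain $\kappa$, the types $(j,A_j)$ give the bound on $\Phi$.

For any tuple, (4) shows that the states $[k]$ contribute at most zero to each position. The states in $U$ contribute a nonnegative amount to each position, and at most $\kappa D$ in total. Thus $V^*\le\kappa D$. ∎

**Theorem 3** *Assume SETH, and fix $k\ge2$ and $v>c\ge0$.*

1. *If $c>v-\Delta_k$, then $\mathrm{Gap}_k(v,c)$ has exponent exactly $k+1$.*
2. *If $c<v-\Delta_k$, it has exponent at most $k$. If also $v<\Delta_k^+$, the exponent is exactly $k$.*

**Proof**: The upper bounds follow from exhaustive search and (3).

For part 1, choose a rational $D\in[0,c]$ with $D+\Delta_k>v$. Apply Lemma 4(b) with a one-element universe and one set covering it, so that $\kappa=1$. For $L$ close to $\Delta_k$ and small $\nu$, this gives $\Phi>v$ and $V^*\le c$. Now apply Theorem 2.

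The lower bound in part 2 follows from Lemma 4(a) and Theorem 2. ∎

Thus both exact methods in [14] have the optimal exponent for their guarantees. The case $c=0$ also shows where useful queries can hide. When the core has $V^*=0$, every query of positive value in $J_1$ consists entirely of items that every possible user likes less than $x^*$.

For pairwise comparisons, anchored search takes linear time, and we can determine its worst case exactly.

**Theorem 4** *Assume SETH, fix $v>c\ge0$, and let $h$ be as in (1). Then $\mathrm{Gap}_2(v,c)$ has*

- *exponent exactly $3$ if $c>v-\Delta$;*
- *exponent exactly $2$ if $h(v)<c<v-\Delta$;*
- *exponent at most $1$ if $c<h(v)$.*

*Unconditionally, anchored search returns a query with EVOI at least $h(v)$ whenever $EVOI^*\ge v$.*

**Proof**: By Theorem 3, it remains to prove the guarantee for anchored search, and the quadratic lower bound when $c>h(v)$.

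Put $\sigma(s)=1/(1+e^{-s})$, $\varphi(s)=s\sigma(s)$ and $z=1+\Delta$. The query $(x^*,y)$ has direct score $(\mathbb E\,\varphi(u(y)))^+$. Lemma 1 gives $\varphi(s)\ge s^+-\Delta$. Since $e^z=1/\Delta$, equality holds at $s=\pm z$. Hence $\varphi'(-z)=0$ and $\varphi'(z)=1$. Also,

$$
\varphi''(s)=\sigma'(s)\big(2-s\tanh(s/2)\big)>0\qquad\text{for }|s|\le z,
$$

because $z<2$.

Let $\psi$ equal $\varphi$ on $[-z,z]$ and $s^+-\Delta$ elsewhere. The facts above show that $\psi$ is convex and nondecreasing, and that $\psi\le\varphi$. Moreover, $h=(\psi-\Delta)/2$ on the positive reals.

*Guarantee.* For any $s_1,s_2$ we have $\varphi(s_1)+\varphi(s_2)\ge\psi(\max(s_1,s_2))-\Delta$. Apply this to the items $y_1,y_2$ in (2). Jensen's inequality gives

$$
2V^0\ge\mathbb E\,\psi\big(\max_iu(y_i)\big)-\Delta\ge\psi(EVOI^*)-\Delta\ge2h(v).
$$

*Lower bound.* Choose $v'>v$ with $h(v')<c$. Let $T$ be a positive random variable with finitely many values and mean $v'$. A core state consists of a value of $T$ and an independent uniform index in $\{1,2\}$. Put $g_j=T$ when the index is $j$, and $g_j=-z$ otherwise. Then

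$$
\Phi=v',\qquad V^0=\Big(\tfrac12\big(\mathbb E\,\varphi(T)-\Delta\big)\Big)^+.
$$

If $v'\le z$, take $T=v'$. The expression inside the positive part is $h(v')<c$.

If $v'>z$, take $T=z$ with probability $1-\nu$, and $T=z+(v'-z)/\nu$ with probability $\nu$. We have $\varphi(z)=z-\Delta$, and $\varphi(s)\le s$ for $s\ge0$. So $\mathbb E\,\varphi(T)\le v'-(1-\nu)\Delta$. The expression inside the positive part is then at most $h(v')+\nu\Delta/2$, which is below $c$ for small $\nu$.

The strict inequalities survive rational approximation of the data. We obtain a core with $\Phi>v$ and $V^0\le c$, and Theorem 2 applies. ∎

At $c=0$ the two transitions occur at $\Delta=0.2784\ldots$ and at the root $\tau=0.4551\ldots$ of $\tau\sigma(\tau)=\Delta$.

## 5 Set Optimization Strategies for Large Queries

We now let $k$ be part of the input. Both algorithms in this section pad a query with copies of $x^*$, so they require that items may repeat.

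Theorems 3, 4 and 7 also hold when repeats are forbidden. The good queries in our reductions have distinct items, and repeats among the items in (2) can be deleted before Lemma 1 is applied.

**Single-Item Search** The simplest strategy tries each query $S_y=(y,x^*,\dots,x^*)$ of size $k$ and keeps the one with greatest EUS. This takes $O(nl)$ operations. For large $k$, it finds a useful query almost as soon as (3) guarantees one.

**Theorem 5** *If $k\ge9$, then*

$$
\max_yEUS(S_y)\ge\frac{EVOI^*-\Delta_k-0.4/\Delta_k}{ek}.
$$

**Proof**: Write $\lambda=\Delta_k\ge1$, so that $k-1=e\lambda e^\lambda$. Put $\varphi_k(s)=se^s/(k-1+e^s)$. Then $EUS(S_y)=\mathbb E\,\varphi_k(u(y))$, and $\varphi_k\ge-1/(e(k-1))$. We claim that

$$
s-e\varphi_k(s)\le\lambda-1+0.4/\lambda\qquad\text{for all }s.\tag{5}
$$

For $s<0$ the left side is nonpositive, because $e/(k-1)<1$. For $0\le s\le\lambda-1$ it is at most $s$. Otherwise write $s=\lambda-1+\rho$ with $\rho>0$. Since $e^{\rho-1}\ge\rho$, we have $e^s/(k-1+e^s)\ge\rho/(e\lambda+\rho)$. Therefore

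$$
s-e\varphi_k(s)-(\lambda-1)\le\frac{\rho\,(e-(e-1)\rho)}{e\lambda+\rho}\le\frac{e}{4(e-1)\lambda}<\frac{0.4}{\lambda}.
$$

This proves (5).

Given $s_1,\dots,s_k$, apply (5) to the largest, and apply the lower bound on $\varphi_k$ to the other $k-1$. This gives

$$
\max_is_i\le\lambda+0.4/\lambda+e\sum_i\varphi_k(s_i).
$$

Substitute $s_i=u(y_i)$ for the items in (2) and take expectations. ∎

By Theorems 3 and 5, the exponent of $\mathrm{Gap}_k(v,0)$ falls from $k+1$ to $1$ within a window of width $0.4/\Delta_k$. This width tends to zero as $k$ grows.

**Greedy Optimization** Let $\eta_k=1-(1-1/k)^{k-1}$, which tends to $1-1/e$. Starting the greedy method of [14] from $x^*$ guarantees EVOI at least $\eta_kEVOI^*-\Delta_k$. For large $k$ it is better to subtract the noise loss before optimizing. Apply the greedy method to

$$
f(T)=\mathbb E\Big[\big(\max_{y\in T}u(y)-\Delta_k\big)^+\Big],\qquad f(\emptyset)=0,
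$$

and let $T_r$ consist of its first $r$ items. For each $r=0,\dots,k-1$, pad $T_r$ with $k-r$ copies of $x^*$. Return the padded query with greatest EUS. This takes $O(k(n+k)l)$ operations.

**Theorem 6** *Let $k\ge2$ and $D=(EVOI^*-\Delta_k)^+$. The returned query has EVOI at least $\eta_kD-\ln(1+D)-2$.*

**Proof**: The function $f$ is monotone and submodular. By (2), it is at least $D$ on some set of at most $k$ items. The greedy bound of [10], followed by concavity in $r$, gives

$$
f(T_r)\ge\big(1-(1-1/k)^r\big)D\ge\frac{r}{k-1}\,\eta_kD.
$$

At each particle, Lemma 1 gives two lower bounds on the expected utility of the selection from the padded query. One is $\max_{y\in T_r}u(y)-\Delta_k$, and the other is $-W(r/(e(k-r)))$. Use the first when it is nonnegative and the second otherwise. It follows that the query has EUS at least $f(T_r)-W(r/(e(k-r)))$.

Choose $r=k-1-\lfloor(k-1)/(1+D)\rfloor$. Then $r/(k-1)\ge D/(1+D)$ and $r/(k-r)\le1+D$. Hence $f(T_r)\ge\eta_kD-1$. Since $W(x)\le\ln(1+x)$, the subtracted term is at most $1+\ln(1+D)$. ∎

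**Hardness** Neither the offset $\Delta_k$ nor the limiting factor $1-1/e$ can be improved. We use Feige's theorem [5]: for every $\eta>0$, it is NP-hard to distinguish families in which $k$ sets cover the universe from families in which any $k$ sets cover at most a $1-1/e+\eta$ fraction.

**Theorem 7** *Fix a rational $\varepsilon\in(0,0.02]$. Let $D=D(k)\ge0$ be rational, polynomially bounded, and computable in time polynomial in $k$. With $k$ part of the input, it is NP-hard to distinguish*

$$
EVOI^*\ge\Delta_k+D-\varepsilon\qquad\text{from}\qquad EVOI^*\le(1-1/e+\varepsilon)D.
$$

*In particular, it is NP-hard to distinguish $EVOI^*\ge\Delta_k-\varepsilon$ from $EVOI^*=0$.*

**Proof**: Take Feige's instance $(U,\mathcal A,k)$ with $\eta=\varepsilon$. Discarding trivial cases, assume $2\le k\le|\mathcal A|$ and $U\notin\mathcal A$.

Form the core of Lemma 4(b), with a rational $L\in[\Delta_k-\varepsilon/3,\Delta_k]$ and $\nu=\varepsilon/(3k)$. Then construct $J_1$ from this core and the same set system, with accuracy $\varepsilon/3$. The reduction takes polynomial time.

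If $k$ sets cover $U$, then $\kappa=1$. Since $L\le k$,

$$
EVOI^*\ge(1-\nu)L+D-\varepsilon/3\ge\Delta_k+D-\varepsilon.
$$

Otherwise $\kappa\le1-1/e+\varepsilon$. From any $k+1$ sets, one can be removed while losing at most a $1/(k+1)$ fraction of their union. So $k+1$ sets cover at most a $\frac{k+1}{k}\kappa\le\frac32\kappa<1$ fraction of $U$. Theorem 1 and Lemma 4(b) now give $EVOI^*\le\kappa D$. ∎

Suppose $EVOI^*=(1+\beta)\Delta_k$ for a constant $\beta>0$, and let $k$ grow. Theorem 6 achieves $(1-1/e-o(1))\beta\Delta_k$. By Theorem 7, no polynomial-time algorithm guarantees a larger leading constant for all instances with at least this optimum, unless P = NP.

## 6 Conclusions

The Lambert constant entered the study of choice queries as the error bound of one method. We have shown that, under SETH, it is the loss that every method must accept to run polynomially faster than exhaustive search. For pairwise comparisons, three simple searches give the entire trade-off between running-time exponent and guaranteed EVOI. For large queries with repeats, the same constant separates NP-hardness from linear time up to a vanishing additive term.

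Several questions remain. We have not classified the boundary cases $c=v-\Delta_k$ and $c=h(v)$. For $k\ge3$, we have not determined all the transitions between exponent $k$ and exponent $1$. Our fixed-$k$ lower bounds use utilities of magnitude $O(\log n)$ and specially constructed beliefs. They leave open what is possible with utilities bounded independently of $n$, with Gaussian beliefs, or with other response models.
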